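# A Simple Proof for Fully Dynamic $k$-Center Clustering with Outliers in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(k,z)$-center problem asks for $k$ balls of smallest common radius that cover all but $z$ points of a set in a metric space. Biabani, Hennes, La Gordt Dillie, Monemizadeh, and Schmidt [4] showed that a $(4+\epsilon)$-approximation with $(1+\epsilon)z$ outliers can be maintained under insertions and deletions, with high probability, in amortized update time $\mathcal O(\epsilon^{-3}k^6\log k\log\Delta)$. Here $\Delta$ is the spread ratio.

We give a self-contained proof of this theorem in four short lemmas. The algorithm keeps a nearly greedy clustering and rebuilds each cluster when a timer expires. One counting argument gives the approximation guarantee. The solution is correct at all times, even against an adaptive adversary, and the expected amortized update time is $\mathcal O(\epsilon^{-3}k^4\log\Delta)$. A work limit turns this into a deterministic amortized bound with correctness holding with high probability.

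## 1 Introduction

The $k$-center objective measures a clustering by the largest distance from a point to its center, so one corrupted point can determine its value. The usual remedy is to let the solution ignore $z$ points, called outliers. Charikar, Khuller, Mount, and Narasimhan [7] gave a greedy $3$-approximation for this problem. It repeatedly picks a ball containing the most uncovered points and removes a larger concentric ball.

We consider point sets that change by insertions and deletions, and we want an update time independent of both $z$ and the number of points. Chan, Lattanzi, Sozio, and Wang [6] achieved this in general metrics with ratio $14+\epsilon$ and $(1+\epsilon)z$ outliers. Biabani et al. [4] lowered the ratio to $4+\epsilon$. Theirs is the only earlier proof of that result known to us.

Their algorithm requires each cluster to exceed a density threshold depending on $z$, and its analysis takes twelve lemmas. The approximation guarantee rests on an inductive charging scheme with modified optimal balls, credit points, and artificial outliers. The lifetime of a cluster is bounded separately for small and large $z$. Because the threshold may be unattainable, the algorithm also postpones failed constructions, and this too is analyzed in both regimes.

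### 1.1 Our contribution

We prove the following strengthening of [4, Theorem 1.1]. Call a set of at most $k$ centers *good* if the balls of radius $(4+\epsilon)r_{\mathrm{OPT}}$ around them cover all but at most $(1+\epsilon)z$ of the current points.

**Theorem 1.1.** *Let $(M,d)$ be a metric space, let $k\ge1$ and $z\ge0$ be integers, and let $0<\epsilon\le1$. Suppose that the points ever inserted have spread ratio at most $\Delta$. The following randomized fully dynamic algorithms exist against an adaptive adversary.*

1. *An algorithm whose solution is good after every update, with expected amortized update time $\mathcal O(\epsilon^{-3}k^4\log\Delta)$.*
2. *For each $0<\eta\le1/2$, an algorithm whose solution at any given time is good with probability at least $1-\eta$, with amortized update time $\mathcal O(\epsilon^{-3}k^4\log(1/\eta)\log\Delta)$ on every execution.*

The failure probability in [4] is inverse polynomial in $k$. Part 2 with $\eta=(2k)^{-a}$, for any constant $a\ge1$, therefore gives their theorem with $k^4$ in place of $k^6$. Their time bound would even allow $\eta=(2k)^{-k^2}$. For $\epsilon>1$, run the algorithm with $\epsilon=1$.

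Three changes shorten the proof.

- **A relative invariant.** We compare each chosen ball with the largest remaining set of small diameter, instead of with a threshold. This invariant does not involve $z$ and can be met for every radius. There is thus one regime, and no construction fails or is postponed.
- **Counting instead of inductive charging.** We match each optimal cluster that survives to the end with a chosen ball consisting only of optimal outliers.
- **Certified centers.** Each center is found together with a coloring that proves its quality. The correctness of the data structure then involves no probability.

### 1.2 Further related work

Several ingredients come from earlier work. Our counting argument is a non-inductive, error-tolerant form of the charging argument of Charikar et al. [7]. The use of the radii $2r$ and $4r$ follows McCutchen and Khuller [9] and Biabani et al. [4]. Nested levels, with all later levels rebuilt together, appear in [5, 6, 4], and keeping a center after its deletion is an idea of [4]. Bhattacharya, Costa, Lattanzi, and Parotsidis [3] rebuild a layer after a number of updates proportional to its size in their dynamic $k$-median algorithm.

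Morris and Song [10] color a graph of known maximum degree by repeatedly drawing a color for a vertex and scanning that color class. We add a step that enlarges the palette on discovering a vertex of higher degree, and we use the final coloring as a certificate.

For dynamic $k$-center without outliers, see Bateni et al. [2] and, for adaptive adversaries, Banihashem et al. [1] and Grilnberger and Skarlatos [8]. A recent paper on the problem with outliers [11] uses layered sampling to obtain update and query times independent of $\Delta$. We have seen only its public summary and make no quantitative comparison. No result from the literature is used in our proofs.

### 1.3 Preliminaries

**Definition 1.2** ($(k,z)$-center clustering). For a finite set $P\subseteq M$, let $r_{\mathrm{OPT}}$ be the infimum of all $r\ge0$ such that $k$ balls of radius $r$, centered in $M$, cover all but at most $z$ points of $P$.

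We write $\mathcal B_X(c,r)=\{p\in X:d(c,p)\le r\}$ and $[k]=\{1,\dots,k\}$. As in [4], the algorithm is given bounds $d_{\min}$ and $d_{\max}$ on the nonzero distances between inserted points, and $\Delta=d_{\max}/d_{\min}$. We may assume $\Delta\ge2$. Also as in [4], a deleted point may remain a center. Appendix A treats centers restricted to the current set. Evaluating a distance or drawing a uniform random integer takes constant time.

**Fully dynamic model.** The set $P$ is empty at time $0$. At each time $t\ge1$, an adversary inserts a point or deletes one by naming its record. Its choice may depend on everything the algorithm has done so far, including past random choices. Amortized update time $U$ means that, for every $t\ge1$, the first $t$ updates take total time at most $Ut$.

## 2 Algorithm

Throughout, let
$$\delta=\frac{\epsilon}{16k}.$$

**Offline algorithm.** Fix a radius guess $r$. Let $\omega(X)$ be the largest size of a subset of $X$ with diameter at most $2r$. We never compute this number. In each of $k$ rounds, we choose a center whose $2r$-ball contains at least roughly $\omega(X)$ points of the uncovered set $X$. We then remove its $4r$-ball from $X$. The points left at the end are the outliers.

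**Guesses for unknown $r_{\mathrm{OPT}}$.** We keep one such clustering for each $r$ in
$$\mathcal R=\{0\}\cup\Big\{\tfrac12d_{\min}(1+\epsilon/4)^j:\ j=0,1,\dots,\lceil\log_{1+\epsilon/4}\Delta\rceil\Big\}.$$
Note that $|\mathcal R|=\mathcal O(\epsilon^{-1}\log\Delta)$.

### 2.1 Data structure and invariants

The structure $\mathcal D_r$ partitions $P$ into doubly linked lists $C_1,\dots,C_{k+1}$ and stores their sizes. Each point has a pointer to its list entry. The list $C_{k+1}$ holds the outliers. We write
$$P_i=C_i\cup\dots\cup C_{k+1},\qquad n_i=|P_i|.$$
Each *level* $i\in[k]$ has a deadline $t_i$. After every update, each level with $P_i\ne\emptyset$ has a center $c_i$ satisfying two invariants.

1. **Level invariant:** $C_i=\mathcal B_{P_i}(c_i,4r)$.
2. **Greedy invariant:** the *core* $G_i=\mathcal B_{P_i}(c_i,2r)$ satisfies $|G_i|\ge\omega(P_i)-4\delta n_i$.

### 2.2 Insertion and deletion

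An inserted point joins $C_i$ for the first level $i$ that has a center within distance $4r$ of it. If there is no such level, it joins $C_{k+1}$. A deleted point is unlinked from its list. Neither step changes a center.

Then, if some deadline equals the current time $t$, we call $\mathrm{Rebuild}(i)$ for the smallest $i$ with $t_i=t$. The invariants are never tested.

### 2.3 Clustering sub-routine

**Procedure 1:** $\mathrm{Rebuild}(i)$ at time $t$

1. Set $X\leftarrow P_i$. Empty the lists $C_i,\dots,C_{k+1}$ and discard the centers of levels $i,\dots,k$.
2. For $j=i,\dots,k$, *build level $j$ on $X$*:
   - Set $t_j\leftarrow t+\lfloor\delta|X|\rfloor+1$.
   - If $X\neq\emptyset$, set $c_j\leftarrow\mathrm{FindCenter}(X)$, $C_j\leftarrow\mathcal B_X(c_j,4r)$, and $X\leftarrow X\setminus C_j$.
3. Set $C_{k+1}\leftarrow X$.

To find a center, we color $X$ so that points within distance $2r$ get different colors. The number of available colors is tied to the best center seen so far. Write $\deg(p)=|\mathcal B_X(p,2r)|$, which counts $p$ itself.

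**Procedure 2:** $\mathrm{FindCenter}(X)$

1. Let $n=|X|$ and $q=\lfloor\delta n\rfloor$. Create empty color classes $A_1,\dots,A_{2n}$.
2. Pick any $c\in X$ and set $m\leftarrow\deg(c)+2q$.
3. For each $p\in X$, repeat the following *trial* until $p$ is colored:
   - Draw $j$ uniformly from $\{0,1,\dots,m\}$.
   - If $j\ge1$, scan $A_j$. If none of its points is within distance $2r$ of $p$, add $p$ to $A_j$.
   - If $j=0$, compute $\deg(p)$. If $\deg(p)>\deg(c)$, set $c\leftarrow p$ and $m\leftarrow\deg(p)+2q$.
4. Return $c$.

### 2.4 All aspects combined

At time $0$, we call $\mathrm{Rebuild}(1)$ in every $\mathcal D_r$. Each update is applied to every $\mathcal D_r$. We then report the centers of the smallest $r\in\mathcal R$ with $|C_{k+1}|\le(1+\epsilon)z$. The lists of this structure give the clusters and outliers explicitly.

## 3 Analysis

We start with the only randomized part of the algorithm.

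**Lemma 3.1** (Finding a center). *The point $c$ returned by Procedure 2 always satisfies $\deg(c)\ge\omega(X)-2q$. From any moment of its execution, the expected remaining time is $\mathcal O(n/\delta)$.*

*Proof.* The number $m=\deg(c)+2q$ never decreases and is at most $2n$. At the end, $A_1,\dots,A_m$ partition $X$. A set of diameter at most $2r$ has at most one point in each class, so $\omega(X)\le m=\deg(c)+2q$.

For the time bound, let $\Phi$ be $\deg(c)$ plus the number of colored points. It never decreases and is at most $2n$. Condition on the history before a trial for a point $p$. The expected cost of the trial is
$$\frac1{m+1}\,\mathcal O\Big(n+\sum_{j=1}^m(|A_j|+1)\Big)=\mathcal O\Big(\frac n{m+1}\Big).$$
If $\deg(p)>\deg(c)+q$, the outcome $j=0$ raises $\Phi$ by at least $q+1$. Otherwise, since $p$ is uncolored, at most $\deg(p)-1\le m-q-1$ classes contain a point within distance $2r$ of $p$. Then at least $q+1$ outcomes raise $\Phi$ by one. In both cases, the expected increase of $\Phi$ is at least
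$$\frac{q+1}{m+1}>\frac{\delta n}{m+1}.$$
So the expected cost of each trial is $\mathcal O(1/\delta)$ times its expected increase of $\Phi$. Summing over all remaining trials gives $\mathcal O(n/\delta)$. The initialization, or finishing a trial in progress, adds $\mathcal O(n)$. $\square$

### 3.1 Maintaining invariants

**Lemma 3.2** (The invariants always hold). *After every update and for every $r\in\mathcal R$, each level with $P_i\ne\emptyset$ has a center satisfying both invariants.*

*Proof.* Suppose that level $i$ was last built on a set $X$ of size $n$, and let $q=\lfloor\delta n\rfloor$. Because of its deadline, at most $q$ updates have occurred since. Any rebuild since then started at a later level and changed neither $P_i$ nor $C_i$. Thus $P_i$ arises from $X$ by at most $q$ insertions and deletions. In particular, $X=\emptyset$ implies $P_i=\emptyset$. So if $P_i\neq\emptyset$, the center $c_i$ exists.

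The level invariant holds when the level is built, and the insertion and deletion rules preserve it.

By Lemma 3.1, the gap $\omega(P_i)-|G_i|$ is at most $2q$ when the level is built. An insertion raises $\omega(P_i)$ by at most one and does not shrink $G_i$. A deletion shrinks $G_i$ by at most one and does not raise $\omega(P_i)$. Hence the gap is now at most $3q$. Since $n_i\ge n-q\ge3n/4$, we have $3q\le3\delta n\le4\delta n_i$. $\square$

### 3.2 Approximation guarantee

Call $r\ge0$ *feasible* if $P$ can be partitioned into sets $O_1,\dots,O_k$ of diameter at most $2r$ and a set $Z$ of at most $z$ points. Parts may be empty.

**Lemma 3.3** (Approximation guarantee). *If $r\in\mathcal R$ is feasible, then $\mathcal D_r$ has $n_{k+1}\le(1+\epsilon)z$. Consequently, the reported solution exists and is good.*

*Proof.* We may assume $P_{k+1}\ne\emptyset$, so every level has a center. Let
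$$W=\{i\in[k]:G_i\subseteq Z\},\qquad g=\sum_{i\in W}|G_i|.$$
Since $G_i\subseteq C_i$, the cores are disjoint from each other and from $P_{k+1}$. Hence $g\le z$ and $|Z\cap P_{k+1}|\le z-g$.

If $i\notin W$, then $G_i$ meets some $O_j$. By the triangle inequality, all of $O_j$ lies within distance $4r$ of $c_i$, so $O_j$ meets $P_i$ but not $P_{i+1}$. The sets $P_i$ are nested, so different levels outside $W$ eliminate different sets $O_j$. Therefore at most $|W|$ of the sets $O_j$ meet $P_{k+1}$.

Match each of these surviving sets with its own level $i\in W$. Then $|O_j\cap P_{k+1}|\le\omega(P_i)$, and the greedy invariant gives
$$n_{k+1}\ \le\ z-g+\sum_{i\in W}\omega(P_i)\ \le\ z+4\delta\sum_{i\in W}n_i.\tag{1}$$
Feasibility and the greedy invariant also give
$$n_i\ \le\ z+k\,\omega(P_i)\ \le\ z+k|G_i|+\tfrac{\epsilon}{4}n_i.\tag{2}$$
Thus $n_i\le2z+2k|G_i|$, and $\sum_{i\in W}n_i\le2kz+2kg\le4kz$. By (1),
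$$n_{k+1}\le z+16\delta kz=(1+\epsilon)z.$$

For the second claim, let $\rho$ be the least feasible real number. Then $\rho\le r_{\mathrm{OPT}}$, and $\rho$ is zero or half the distance between two points of $P$. So $\mathcal R$ contains a feasible guess of size at most $(1+\epsilon/4)\rho$. This guess passes the test of Section 2.4. The reported guess $r$ is no larger, so its clusters have radius at most $4r\le(4+\epsilon)r_{\mathrm{OPT}}$. $\square$

### 3.3 Computing update time

**Lemma 3.4** (Update time). *There is an integer $U=\mathcal O(\epsilon^{-3}k^4\log\Delta)$ with the following property. For every $t\ge1$, conditioned on any initial part of the execution, the expected number of further steps needed to finish the first $t$ updates is at most $Ut$.*

*Proof.* Fix $r$. Give a call to $\mathrm{Rebuild}(i)$ the *weight* $|P_i|+1$. The call builds at most $k$ levels. By Lemma 3.1, its expected remaining time, given any history, is $\mathcal O(k/\delta)$ times its weight.

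Consider a call to $\mathrm{Rebuild}(i)$ after time $0$. If level $i$ was previously built on $n$ points, then exactly $\ell=\lfloor\delta n\rfloor+1>\delta n$ updates have occurred since. The weight of the call is therefore at most $n+\ell+1\le2\ell/\delta$. For fixed $i$, these intervals of updates are disjoint. So, on every execution, the calls made during the first $t$ updates have total weight at most $2kt/\delta$. Their expected remaining time is thus $\mathcal O(k^2t/\delta^2)$.

All other work, including initialization and reporting, takes $\mathcal O(kt)$ time per guess. We can take $U=\mathcal O(|\mathcal R|k^2/\delta^2)=\mathcal O(\epsilon^{-3}k^4\log\Delta)$. $\square$

### 3.4 Robustness to adversarial inputs

*Proof of Theorem 1.1.* Lemmas 3.2 and 3.3 hold for all updates and all random choices. Lemma 3.4 needs only that each random draw is uniform given the past, which an adaptive adversary cannot affect. This proves Part 1.

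For Part 2, we apply the standard cutoff by Markov's inequality. Let $L=\lceil\log_2(1/\eta)\rceil$, and feed the updates to the algorithm of Part 1 through a queue. When update $t$ arrives, resume that algorithm until it has finished all queued updates or has made $2LUt$ steps since time $0$. Report the last set of centers it produced, initially the empty set. The amortized update time is $\mathcal O(LU)$ on every execution.

Fix $t$, and let $T$ be the number of steps needed to finish the first $t$ updates. If $T\le2LUt$, the solution reported at time $t$ is up to date and hence good. Each update still depends only on draws already made, so Lemma 3.4 applies. Split the steps into blocks of length $2Ut$. By Markov's inequality, each block finishes the first $t$ updates with probability at least $1/2$, given any history in which the earlier blocks did not. Hence
$$\Pr[T>2LUt]\le2^{-L}\le\eta.\qquad\square$$

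## References

[1] K. Banihashem, J. Giliberti, S. Goudarzi, M. Hajiaghayi, P. Jabbarzade, and M. Monemizadeh. Dynamic diameter in high-dimensions against adaptive adversary and beyond. arXiv:2511.01065, 2025.

[2] M. Bateni, H. Esfandiari, H. Fichtenberger, M. Henzinger, R. Jayaram, V. Mirrokni, and A. Wiese. Optimal fully dynamic $k$-center clustering for adaptive and oblivious adversaries. SODA 2023.

[3] S. Bhattacharya, M. Costa, S. Lattanzi, and N. Parotsidis. Fully dynamic $k$-clustering in $\tilde O(k)$ update time. NeurIPS 2023. arXiv:2310.17420.

[4] L. Biabani, A. Hennes, D. La Gordt Dillie, M. Monemizadeh, and M. Schmidt. Improved guarantees for fully dynamic $k$-center clustering with outliers in general metric spaces. NeurIPS 2024.

[5] T.-H. H. Chan, A. Guerquin, and M. Sozio. Fully dynamic $k$-center clustering. WWW 2018.

[6] T.-H. H. Chan, S. Lattanzi, M. Sozio, and B. Wang. Fully dynamic $k$-center clustering with outliers. *Algorithmica* 86, 2024.

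[7] M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. SODA 2001.

[8] M. Grilnberger and A. Skarlatos. Adaptive fully dynamic $k$-center clustering with (near-)optimal worst-case guarantees. arXiv:2604.01726, 2026.

[9] R. M. McCutchen and S. Khuller. Streaming algorithms for $k$-center clustering with outliers and with anonymity. APPROX 2008.

[10] J. Morris and F. Song. Simple vertex coloring algorithms. arXiv:2102.07089, 2021.

[11] New algorithms for fully-dynamic $k$-center with outliers. ICML 2026. Summary at https://icml.cc/virtual/2026/poster/64005.

## A Centers from the current point set

Biabani et al. [4, Appendix G] observe that replacing a center by a point of its core increases the radius from $4r$ to at most $6r$. The same device works here, although Theorem 1.1 does not need it.

Store each core $G_i$ in its own list, with $G_i=\emptyset$ when $P_i=\emptyset$. This does not change the time bounds. Let $h$ be the first level with an empty core, or $h=k+1$ if there is none. Choose one point from each $G_i$ with $i<h$. These points belong to $P$, and their $6r$-balls cover $P\setminus P_h$.

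If $r$ is feasible, then $n_h\le(1+\epsilon)z$. For $h=k+1$, this is Lemma 3.3. For $h\le k$, inequality (2) holds with $G_h=\emptyset$ and gives $n_h\le z/(1-\epsilon/4)\le(1+\epsilon)z$.

Reporting the chosen points for the smallest guess with $n_h\le(1+\epsilon)z$ therefore gives ratio $6(1+\epsilon/4)$. After rescaling $\epsilon$, this is a $(6+\epsilon)$-approximation with all centers in $P$.
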